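# Image Restoration with Convex Priors and Non-Convex Data Terms: Exact Graph Cuts of Near-Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishikawa, and Darbon and Sigelle, showed that one minimum cut yields a global minimizer of any Markov Random Field with convex priors, whatever its data terms. With $L$ grey levels, their graphs use $O(L)$ arcs per clique for the total variation, but $\Theta(L^2)$ for a strictly convex prior. We show that $O(L\log L)$ arcs suffice for the quadratic prior, and that this order is optimal. Next we give exact graphs with $O(L\log^2L)$ arcs per clique for every fixed piecewise polynomial convex prior, including $|x-y|^q$ for integer $q$. Real exponents are handled with relative error $\varepsilon$ at the price of a factor $\log^3(1/\varepsilon)$. Last we exhibit a convex prior that requires $\Omega(L^2)$ arcs, so some hypothesis beyond convexity is necessary.

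**Keywords:** Markov Random Fields, graph cuts, convex priors, level sets, generalized Gaussian models, lower bounds

## 1. Introduction

Many image restoration models lead to the minimization of

$$E_v(u)=\sum_s g_s(u_s)+\sum_{(s,t)}V_{st}(u_s-u_t),\qquad u_s\in\{0,\dots,L-1\},\tag{1}$$

with $n$ sites $s$ and $m$ cliques $(s,t)$. The priors $V_{st}$ are convex. The data terms $g_s$, which depend on the observed image $v$, are arbitrary. Impulsive noise, for instance, makes them non-convex.

Darbon and Sigelle [7] decompose (1) on the level sets of $u$ and minimize it exactly with one minimum cut. Ishikawa [11] had reached the same conclusion with another graph; see also [1], and [6, 16] for submodular priors. For the *levelable* priors of [7], such as the total variation (TV), a clique costs $O(L)$ arcs. For a strictly convex prior, all these constructions join every level of $s$ to every level of $t$, which takes at least $(L-1)^2$ arcs. This is the case of the generalized Gaussian priors $|x-y|^q$, $q>1$ [5].

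This cost has been addressed in several ways. When the data terms are convex too, the large graph can be avoided [10, 12]. Priors with few linear pieces give smaller graphs and linear programs [3, 17]. Ajanthan, Hartley and Salzmann [2] keep the graph with $\Theta(L^2)$ arcs per clique and compute its maximum flow without storing it. Benson, Kleinberg and Veldt [4] obtain sparse approximate graphs for a different family, the cardinality-based potentials. To our knowledge, no exact graph with $o(L^2)$ arcs was known for any strictly convex prior.

We improve the graph-cut theorem of [7, 11] as follows. The data terms remain arbitrary, and a single cut is still enough.

First we show that the quadratic prior is a shifted TV model on $O(\log L)$ hidden pixels. This gives an exact graph with at most $(12\lceil\log_2L\rceil+2)L$ arcs per clique. For the Huber prior with threshold $T$, the cost drops from $\Theta(LT)$ to $O(L\log T)$. The underlying recursion is the dual of the counting network of Disser and Skutella [8], which simplifies a network of Zadeh [18]. Those networks were designed to make flow algorithms take exponentially many steps. Here they produce exponentially many breakpoints from few terms.

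Then we treat every convex prior made of $P$ polynomial pieces of degree at most $q$, exactly, with $O(Pq^4L\log^2L)$ arcs per clique. The same method represents $|x-y|^q$ for real $q\ge1$, up to a relative error $\varepsilon$, with $O(qL\log^2L\,\log^3(1/\varepsilon))$ arcs.

Last we prove lower bounds that allow any auxiliary nodes and any real capacities. The quadratic and Huber graphs have optimal size up to a constant factor, and the polynomial ones up to a factor $O(\log L)$ for a fixed prior. The prior $2^{|x-y|}$ needs $\Omega(L^2)$ arcs, so no subquadratic bound holds for all convex priors.

Section 2 fixes the notation. Section 3 deals with the quadratic and Huber priors. Section 4 extends the construction and states the main theorem, and Section 5 gives the lower bounds. The longer proofs are in the Appendix.

## 2. Recalls

We assume $L\ge2$ and write $[a..b]=\{a,\dots,b\}$, $\xi_+=\max(\xi,0)$ and $\Delta^2V(d)=V(d+1)-2V(d)+V(d-1)$. A function on an integer interval is convex if $\Delta^2V\ge0$ at its interior points. We write $f\equiv f'$ when $f(x,y)-f'(x,y)$ is the sum of a function of $x$ and a function of $y$. Such a difference can be absorbed in the data terms.

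Graphs are directed. They have a source, a sink and finite non-negative capacities. A *cut* is a set $X$ of nodes that contains the source and not the sink. Its capacity $\operatorname{cap}(X)$ is the total capacity of the arcs leaving $X$.

A variable $x\in[0..a]$ is given *level nodes* $\mathsf x_1,\dots,\mathsf x_a$. A cut *encodes* the value $x$ if it contains $\mathsf x_i$ exactly when $i\le x$. Up to complementation, this is the level-set decomposition of [7].

**Definition 1.** Consider a graph made of the source, the sink, the level nodes of $x\in[0..a]$ and $y\in[0..b]$, and any number of auxiliary nodes. It *represents* $f$ if

$$\min\{\operatorname{cap}(X):X\text{ encodes }(x,y)\}\equiv f(x,y).$$

The *size* $\sigma(f)$ is the least number of arcs of such a graph. We write $\sigma_L(V)$ for the size of $V(x-y)$ on $[0..L-1]^2$.

Variables in other integer intervals are handled by translation. The pairs $(i,j)\in[1..a]\times[1..b]$ are called *cells*. The *curvature* of $f$ at a cell is

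$$\mu_f(i,j)=f(i,j-1)+f(i-1,j)-f(i,j)-f(i-1,j-1).$$

For $f=V(x-y)$ it equals $\Delta^2V(i-j)$. Summing over $i\le x$ and $j\le y$ gives

$$f(x,y)\equiv\sum_{i,j}\mu_f(i,j)\,\mathbb 1_{x\ge i}\,\mathbb 1_{y<j}.\tag{2}$$

Thus $f\equiv f'$ if and only if $\mu_f=\mu_{f'}$. When $\mu_f\ge0$, formula (2) represents $f$ with one arc $\mathsf x_i\to\mathsf y_j$ per cell of positive curvature. This is the classical construction, and it gives $\sigma_L(V)\le(L-1)^2$.

The next two propositions are the usual rules for combining graphs [7, 11, 13], with the arcs counted.

**Proposition 1.** *Let $F(z_1,\dots,z_p)$, with $z_k\in[0..a_k]$, be a sum of arbitrary functions of one variable and of representable functions $f_e$ of two distinct variables. There is a graph with at most $\sum_e\sigma(f_e)+2\sum_ka_k$ arcs such that:*

- *the least capacity of a cut encoding $z$ is $F(z)$ plus a constant;*
- *every minimum cut encodes a minimizer of $F$.*

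**Proposition 2.** *The size obeys the following rules.*

*(a) $\sigma(wf+w'f')\le\sigma(f)+\sigma(f')$ for $w,w'\ge0$.*

*(b) If $\varphi,\psi$ are non-decreasing maps into the ranges of the two variables of $f$, then $f(\varphi(x),\psi(y))$ has size at most $\sigma(f)$.*

*(c) If $f(x,y)=\min_{z_3,\dots,z_p}F(x,y,z_3,\dots,z_p)$, with $F$ as in Proposition 1, then $\sigma(f)\le\sum_e\sigma(f_e)+2\sum_{k\ge3}a_k$.*

*(d) Let the cells be partitioned into rectangles $R=[a+1..a']\times[b+1..b']$. If $f$ has on each $R$ the same curvature as a function $f_R$ defined on $[a..a']\times[b..b']$, then $\sigma(f)\le\sum_R\sigma(f_R)$.*

Both are proved in Appendix A.

## 3. Quadratic and Huber Regularization Energies

### 3.1. Reformulation with Hidden Pixels

We call *hinge* a non-negative multiple of $(x-y-c)_+$, where $c\ge0$ is an integer. Up to functions of one variable, a hinge is a shifted TV term. For $x,y\in[0..\ell]$ we have

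$$(x-y-c)_+=\sum_{i=c+1}^{\ell}\mathbb 1_{x\ge i}\,\mathbb 1_{y<i-c},\tag{3}$$

so a hinge costs at most $\ell$ arcs. Put

$$Q_k(d)=\sum_{c=0}^{k-1}(d-c)_+ .$$

This function vanishes for $d\le0$ and equals $d(d+1)/2$ for $0\le d\le k$. The following identity doubles $k$ at the cost of two hidden pixels and four hinges. It is an integer, dual form of the recursion in [8, Section 3.1].

**Lemma 1.** *For $k\ge1$ and $x,y\in[0..\ell]$,*

$$\begin{aligned}Q_{2k}(x-y)=\min_{x',y'\in[0..\ell]}\Big\{Q_k(x'-y')+k\big[&(x-x')_++(y'-y)_+\\&+(x-y'-k)_++(x'-y-k+1)_+\big]\Big\}.\end{aligned}\tag{4}$$

*Proof:* Let $d=x-y$ and $e=x'-y'$. The square bracket is at least $(d-e)_++(d+e-2k+1)_+$. For each $c\in[0..k-1]$ we claim that

$$(e-c)_++(d-e)_++(d+e-2k+1)_+\ \ge\ (d-c)_++\big(d-(2k-1-c)\big)_+.\tag{5}$$

If $d\le2k-1-c$, the right side is $(d-c)_+$, which is at most the sum of the first two terms. Otherwise the right side is $2d-2k+1$, which is at most the sum of the last two terms. Summing (5) over $c$ shows that the minimum in (4) is at least $Q_{2k}(d)$.

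If $d\le k-1$, take $x'=x$ and $y'=y$. The bracket vanishes, and $Q_k(d)=Q_{2k}(d)$.

If $d\ge k$, take $x'=y+k-1$ and $y'=x-k$, which both lie in $[y..x]$. Then $e=2k-1-d$ and the bracket equals $2d-2k+1$. Using $(-\xi)_+=\xi_+-\xi$, we get

$$(e-c)_++2d-2k+1=\big(d-(2k-1-c)\big)_++(d-c).$$

The sum of these quantities over $c$ is $Q_{2k}(d)$. □

### 3.2. Graph-Cut Representation

For an integer $T$, the Huber prior $V_T(d)$ equals $d^2$ if $|d|\le T$ and $2T|d|-T^2$ otherwise.

**Proposition 3.** *We have*

$$\sigma_L(d^2)\le(12\lceil\log_2L\rceil+2)\,L,\qquad\sigma_L(V_T)=O(L\log T)\quad(2\le T\le L).$$

*If $x$ and $y$ each range over an interval of at most $K$ integers, $K\ge2$, then $\sigma(-xy)=O(K\log K)$.*

*Proof:* Apply Lemma 1 $r$ times. On $[0..\ell]^2$, it expresses $Q_{2^r}(x-y)$ as the minimum, over $2r$ hidden variables in $[0..\ell]$, of a sum of $4r+1$ hinges. Since (3) is an equality, no function of one variable has to be compensated. Each hidden variable therefore needs only its ordering arcs (Appendix A), which are fewer than $\ell$. The total is at most $(6r+1)\ell$ arcs.

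Take $r=\lceil\log_2L\rceil$ and $\ell=L$. For $|d|\le2^r$,

$$d^2+d=2Q_{2^r}(d)+2Q_{2^r}(-d-1).$$

With $d=x-y$ we have $-d-1=y-(x+1)$, so rules (a) and (b) give the first bound. The statement on products follows from $-2xy\equiv(x-y)^2$, because a translation changes $xy$ only by functions of one variable.

For general $k$, combine Lemma 1 with $Q_{2k+1}(d)=Q_{2k}(d)+(d-2k)_+$. This shows that $Q_k(x-y)$ has size $O(\ell\log(2k))$ on $[0..\ell]^2$. Now $\Delta^2V_T(d)$ equals $2$ for $|d|<T$, $1$ for $|d|=T$, and $0$ elsewhere. So does the second difference of $Q_{2T}(d+T)+Q_{2T}(d+T-1)$. Rules (a) and (b), with $\ell=2L$, give the bound for $V_T$. □

## 4. Extension to Piecewise Polynomial and Generalized Gaussian Energies

Lemma 1 exploits a reflection symmetry of $\Delta^2Q_{2k}$ that other priors lack. We therefore use the product $-xy$ as a building block. We first obtain functions of a sum, then polynomials that are nearly quadratic on a square of cells, and then the whole prior.

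### 4.1. Local Reformulation of the Prior

**Lemma 2.** *Let $K\ge2$, $M\ge0$, and let $H:[0..K]\to\mathbb R$ satisfy $2M\le-\Delta^2H\le4M$. If $a+b\le K$, then $H(x+y)$ has size $O(K\log K)$ on $[0..a]\times[0..b]$.*

The values of $H$ may be arbitrary real numbers within these bounds. The proof, in Appendix B, uses two hidden variables. One carries the integer part of the slopes through a Legendre transform, and the other restores the fractional part exactly.

A polynomial in $x-y$ is a sum of polynomials in $x+ky$ with $k\ge0$. This classical decomposition has terms of both signs. They can all be made concave by borrowing curvature from the quadratic term, provided that term dominates.

**Lemma 3.** *Let $W$ be a real polynomial of degree at most $D$, where $D\ge2$, and let $\rho\ge1$ be an integer. Assume that $W''(0)\ge0$ and*

$$|W^{(j+2)}(0)|\,\rho^j\le2^{-12j}\,W''(0)\qquad\text{for all }j\ge1.\tag{6}$$

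*Then $W(x-y)$ has size $O(D^2\rho\log(D\rho))$ on $[0..\rho]^2$.*

The proof is in Appendix C.

Condition (6) holds on squares that are far from the singularities of the prior. We use the dyadic subdivision familiar from fast multipole methods [9]. The square $[a+1..a+\rho]\times[b+1..b+\rho]$ has *side* $\rho$ and *offset* $\delta=a-b$.

**Lemma 4.** *Let $Z\subset\mathbb C$ be finite and $\kappa\ge1$. The cells $[1..L-1]^2$ can be covered by disjoint squares, of side less than $2L$ and offset $|\delta|\le L-2$, such that:*

- *each square is a single cell or satisfies $\operatorname{dist}(\delta,Z)\ge\kappa\rho$;*
- *the sum of the sides is $O((1+|Z|)\,\kappa L\log L)$.*

*Proof:* Start from $[1..2^h]^2$, where $L-1\le2^h<2L$. Repeatedly split into four every square with $\rho\ge2$ and $\operatorname{dist}(\delta,Z)<\kappa\rho$.

The offsets of squares of side $\rho$ are multiples of $\rho$. At most $|Z|(2\kappa+1)$ of them cause a split, and each belongs to fewer than $2L/\rho$ squares. Hence the squares created at one scale have total side at most $4|Z|(2\kappa+1)L$. There are $O(\log L)$ scales.

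Discard the squares that miss $[1..L-1]^2$. In each remaining square $(a+1,b+1)$ is a cell, so $|\delta|\le L-2$. □

### 4.2. Graph-Cut Representation and Minimization

We say that $V:[1-L..L-1]\to\mathbb R$ has *$P$ pieces of degree $q$* if there are $P-1$ real knots such that $V$ agrees with a polynomial of degree at most $q$ on each of the $P$ open intervals they delimit. The coefficients are arbitrary reals, and $V$ need not be symmetric.

**Proposition 4.** *If $V$ is convex and has $P$ pieces of degree $q\ge2$, then*

$$\sigma_L(V)=O(Pq^4L\log^2L).$$

The proof is in Appendix D. Here and below, the implied constants are absolute.

**Definition 2.** Let $\gamma\ge1$. An even convex function $V:\mathbb R\to\mathbb R$ with $V(0)=0$ is *$\gamma$-regular* if it is smooth on $(0,\infty)$ and

$$|V^{(j+2)}(\xi)|\le j!\,(\gamma/\xi)^j\,V''(\xi)\qquad(\xi>0,\ j\ge1).$$

For every real $q\ge1$, the prior $|\xi|^q$ is $q$-regular, since $|q-1-i|\le qi$ for $i\ge1$.

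The smoothed TV prior $\sqrt{\tau^2+\xi^2}-\tau$, $\tau>0$, is $3$-regular. Indeed, $V''(\xi+\eta)/V''(\xi)$ is the product of the two factors $(1+\eta/(\xi\pm\mathrm i\tau))^{-3/2}$. Its power series in $\eta$ is majorized by that of $(1-\eta/\xi)^{-3}$, and $\binom{j+2}{2}\le3^j$.

**Proposition 5.** *Let $V$ be $\gamma$-regular and $0<\varepsilon\le1/2$. There is a function $\widetilde U$ on $[0..L-1]^2$ such that*

$$|\widetilde U(x,y)-V(x-y)|\le\varepsilon V(x-y),\qquad\sigma(\widetilde U)=O\big(\gamma L\log^2L\,\log^3(1/\varepsilon)\big).$$

The proof is in Appendix E. We can now state the main result.

**Theorem 1.** *Let the data terms in (1) be arbitrary real functions. There is a graph with at most $2n(L-1)+mN$ arcs, every minimum cut of which encodes a global minimizer of $E_v$, where:*

1. *$N=(12\lceil\log_2L\rceil+2)L$ if the priors are non-negative multiples of $d^2$;*
2. *$N=O(L\log T)$ if they are non-negative multiples of $V_T$, $2\le T\le L$;*
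3. *$N=O(Pq^4L\log^2L)$ if each prior is convex with $P$ pieces of degree $q\ge2$.*

*If instead the priors are $\gamma$-regular, the data terms are normalized to be non-negative, and $0<\varepsilon\le1/2$, there is such a graph with $N=O(\gamma L\log^2L\log^3(1/\varepsilon))$ whose minimum cuts encode images $\hat u$ with*

$$E_v(\hat u)\le\frac{1+\varepsilon}{1-\varepsilon}\,\min_uE_v(u).$$

*Proof:* For the exact statements, apply Proposition 1 to $E_v$, with the graphs of Propositions 3 and 4. For the last one, first replace each prior by the function of Proposition 5. The new energy lies between $(1-\varepsilon)E_v$ and $(1+\varepsilon)E_v$. □

### 4.3. Notes on the Graph Size

The graph of a clique depends only on the prior and on $L$, so it can be built once and copied. Table 1 compares the two constructions for the quadratic prior.

*Table 1.* Arcs per clique for the prior $(x-y)^2$.

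| $L$ | Classical graph (2) | Bound of Proposition 3 | Ratio |
|---|---|---|---|
| $2^8$ | 65,025 | 25,088 | 2.6 |
| $2^{12}$ | 16,769,025 | 598,016 | 28 |
| $2^{16}$ | 4,294,836,225 | 12,713,984 | 338 |

The saving in arcs is paid for with $O(L\log L)$ auxiliary nodes per clique. Any maximum flow algorithm applies without change. For example, a maximum flow can be computed in a number of operations proportional to the number of nodes times the number of arcs [14]. On a pixel grid with quadratic priors and real data terms, this bound becomes $O(n^2L^2\log^2L)$ instead of $O(n^2L^3)$. We have not measured practical running times.

## 5. Lower Bounds

The bounds of this section concern the graph of one clique, in the sense of Definition 1. They place no restriction on the auxiliary nodes or on the capacities.

**Proposition 6.** *Let $V$ be convex. Suppose that $\Delta^2V(d)>0$ for $K\ge2$ integers $d$ with $|d|\le(L-1)/2$. Then*

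$$\sigma_L(V)\ge\frac{L-1}{4}\log_2\frac K2 .$$

The proof, in Appendix F, shows that for each such $d$ the graph contains disjoint paths joining the nodes $\mathsf x_i$ to the nodes $\mathsf y_{i-d}$. Pippenger and Valiant [15] proved bounds of order $L\log L$ for shifting graphs of this kind. We include a direct count for the version needed here.

Proposition 6 has three consequences.

- Every strictly convex prior needs $\Omega(L\log L)$ arcs.
- Together with Proposition 3, it gives $\sigma_L(d^2)=\Theta(L\log L)$ and $\sigma_L(V_T)=\Theta(L\log T)$.
- A fixed convex $V:\mathbb Z\to\mathbb R$ has $\sigma_L(V)=O(L)$ if and only if $\Delta^2V$ has finite support; sufficiency follows from (2). Such a $V$ is an affine function plus a finite non-negative combination of shifted TV terms $|d-c|$.

For a fixed piecewise polynomial convex prior on $\mathbb Z$, either $\Delta^2V$ has finite support or $K=\Omega(L)$. Its size is therefore either $O(L)$, or between $\Omega(L\log L)$ and $O(L\log^2L)$.

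Convexity alone does not allow any such saving.

**Proposition 7.** *The convex prior $V(d)=2^{|d|}$ satisfies $\sigma_L(V)\ge L(L-1)/16-4L$.*

The proof is in Appendix G.

## 6. Conclusion

We have shown that exact minimization by one cut, with arbitrary data terms, needs only a near-linear number of arcs per clique for piecewise polynomial convex priors. The optimal order is $L\log L$ for the quadratic prior and $L\log T$ for the Huber prior. Generalized Gaussian priors with real exponents have near-linear graphs whose size is polynomial in the number of digits of accuracy. On the other hand, the order $L^2$ of [7, 11] cannot be improved over the whole class of convex priors.

Two questions remain open. For $|x-y|^3$ our bounds differ by a factor $\log L$. We also do not know whether every integer-valued convex prior with values bounded by a polynomial in $L$ has a near-linear exact graph.

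## Appendix

### A. Proof of Propositions 1 and 2

Take a smallest graph for each $f_e$. Identify the sources, the sinks, and the level nodes of equal variables, and keep the auxiliary nodes distinct. For fixed $z$, the auxiliary nodes of the different graphs are optimized independently. The least capacity of a cut encoding $z$ is thus $F(z)-\sum_kh_k(z_k)$ for some functions $h_k$.

Write $h_k(z_k)=h_k(0)+\sum_iw_i\mathbb 1_{z_k\ge i}$. If $w_i>0$, add an arc of capacity $w_i$ from the $i$th level node of $z_k$ to the sink. If $w_i<0$, add an arc of capacity $-w_i$ from the source to that node. This adds $h_k$ up to a constant.

Finally add *ordering arcs* from the $(i+1)$th to the $i$th level node of each variable. Give them a capacity larger than the sum of all other capacities. A cut encodes some $z$ exactly when no ordering arc leaves it, and every such cut is cheaper than every other cut. We have added at most $2a_k$ arcs for $z_k$. This proves Proposition 1.

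We turn to Proposition 2.

(a) Scale the capacities and glue the two graphs as above.

(b) The condition $\varphi(x)\ge i$ is always true, always false, or equivalent to $x\ge i'$ for some level $i'$. Merge $\mathsf x_i$ with the source, the sink, or the new level node of index $i'$, respectively. Do the same for $y$. Cuts encoding $(x,y)$ in the new graph correspond to cuts encoding $(\varphi(x),\psi(y))$ in the old one, with equal capacities.

(c) Use the graph of Proposition 1 without the arcs added for $x$ and $y$. Regard the level nodes of the other variables as auxiliary nodes.

(d) Extend $f_R$ by clamping $x$ to $[a..a']$ and $y$ to $[b..b']$. By (b), this does not increase its size. The extension has zero curvature outside $R$. The sum of the extensions therefore has curvature $\mu_f$, and (a) applies. □

### B. Proof of Lemma 2

If $M=0$, then $H$ is affine and the size is zero. Otherwise we scale so that $M=1$.

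For $i\in[1..K]$, let $p_i$ be the increment of $H(\xi)+\xi^2$ between $i-1$ and $i$. The hypothesis gives $0\le p_i-p_{i+1}\le2$. Define

$$G(\xi)=\sum_{i=1}^{\xi}\lfloor p_i\rfloor,\qquad R(\xi)=H(\xi)+\xi^2-G(\xi).$$

The interval $I=[-\lfloor p_1\rfloor\,..-\lfloor p_K\rfloor]$ has fewer than $2K$ points. Put $G^*(z)=\max_{\xi\in[0..K]}(G(\xi)+z\xi)$. Then

$$G(\xi)=\min_{z\in I}\,\big(G^*(z)-z\xi\big).$$

The inequality $\le$ holds by definition. Equality holds at $z=-\lfloor p_{\max(\xi,1)}\rfloor$, because the increments $\lfloor p_i\rfloor+z$ are then non-negative for $i\le\xi$ and non-positive for $i>\xi$.

The increments of $R$ lie in $[0,1)$. Hence $|R(w)-R(\xi)|\le|w-\xi|\le(w-\xi)^2$ for integers $w,\xi\in[0..K]$, and

$$R(\xi)=\min_{w\in[0..K]}\big(R(w)+(w-\xi)^2\big).$$

Add the two formulas at $\xi=x+y$ and subtract $\xi^2$. We obtain

$$H(x+y)=\min_{z\in I,\ w\in[0..K]}\big\{G^*(z)+R(w)+w^2-zx-zy-2wx-2wy\big\}.$$

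Each of the four product terms has size $O(K\log K)$ by Proposition 3. Rule (c) finishes the proof. □

### C. Proof of Lemma 3

As a function of $k$, $(x+ky)^r$ is a polynomial of degree at most $r$. Its finite difference of order $r+1$ on the points $-1,0,\dots,r$ vanishes, so

$$(x-y)^r=\sum_{k=0}^r(-1)^k\binom{r+1}{k+1}(x+ky)^r .$$

Write $W(\xi)=\sum_rw_r\xi^r$. For $k\in[1..D]$ define

$$\Pi_k(\xi)=(-1)^k\sum_{r=\max(3,k)}^{D}\binom{r+1}{k+1}w_r\,\xi^r,$$

$$M_k=\sum_{r=\max(3,k)}^{D}\binom{r+1}{k+1}\,r(r-1)\,|w_r|\,\big((k+1)\rho\big)^{r-2}.$$

The terms with $k=0$ depend on $x$ alone. Therefore

$$W(x-y)\equiv-W''(0)\,xy+\sum_{k=1}^D\Pi_k(x+ky).$$

On the real interval $[0,(k+1)\rho]$ we have $|\Pi_k''|\le M_k$. Thus $H_k(\xi)=\Pi_k(\xi)-\frac32M_k\xi^2$ satisfies $2M_k\le-\Delta^2H_k\le4M_k$ at the interior points of $[0..(k+1)\rho]$. Since $\frac32M_k(x+ky)^2\equiv3kM_k\,xy$, we get

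$$W(x-y)\equiv-\Big(W''(0)-3\sum_{k=1}^DkM_k\Big)xy+\sum_{k=1}^DH_k(x+ky).\tag{7}$$

We check that the coefficient in parentheses is non-negative. Put $j=r-2$, so that $r(r-1)|w_r|=|W^{(j+2)}(0)|/j!$. Using $k\le r$, the bound $\sum_k\binom{r+1}{k+1}\le2^{r+1}$, and (6), we find

$$\sum_kkM_k\le W''(0)\sum_{j\ge1}(j+2)\,2^{j+3}\,\frac{(j+3)^j}{j!}\,2^{-12j}.$$

For $j\ge1$ we have $j+2\le3^j$, $2^{j+3}\le16^j$ and $(j+3)^j\le(4j)^j\le11^jj!$. The series is thus at most $\sum_{j\ge1}(528/4096)^j<1/3$, as required.

The product term in (7) has size $O(\rho\log(2\rho))$ by Proposition 3. By Lemma 2 and rule (b), applied to $y\mapsto ky$, the term $H_k(x+ky)$ has size $O((k+1)\rho\log((k+1)\rho))$. Summing over $k$ gives the result. □

### D. Proof of Proposition 4

If $q>L$, the bound $(L-1)^2$ is enough. Assume $q\le L$.

Let $Z$ consist of the knots and of the complex roots of $p''$, for each polynomial piece $p$ whose second derivative is not identically zero. Then $1+|Z|\le Pq$. Apply Lemma 4 with $\kappa=2^{12}q$. The sum of the sides is $O(Pq^2L\log L)$.

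A single cell costs at most one arc, by (2). Consider a larger square, with side $\rho$ and offset $\delta=a-b$. The real interval $[\delta-\rho,\delta+\rho]$ contains no knot, so it lies within one piece $p$. Put $W(\xi)=p(\delta+\xi)$. For grey levels $x=a+x'$ and $y=b+y'$ with $x',y'\in[0..\rho]$, we have $V(x-y)=W(x'-y')$.

If $p''$ is identically zero, the square costs nothing. Otherwise

$$W''(\xi)=W''(0)\prod_i(1-\xi/\zeta_i),$$

with at most $q$ factors and $|\zeta_i|\ge\kappa\rho$. In particular $W''$ does not vanish on $[-1,1]$. Since

$$\int_{-1}^1(1-|\xi|)\,W''(\xi)\,d\xi=\Delta^2V(\delta)\ge0,$$

we have $W''(0)>0$. Differentiating the product $j$ times gives

$$|W^{(j+2)}(0)|\le\Big(\frac q{\kappa\rho}\Big)^jW''(0),$$

which is (6).

By Lemma 3, the square costs $O(q^2\rho\log L)$ arcs. By rule (b), the same holds for its intersection with $[1..L-1]^2$. Rule (d) gives a total of $O(Pq^4L\log^2L)$. □

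### E. Proof of Proposition 5

Put $D=2+\lceil\log_2(1/\varepsilon)\rceil$. If $D>L$, take $\widetilde U(x,y)=V(x-y)$ and use (2). Otherwise apply Lemma 4 with $Z=\{0\}$ and $\kappa=2^{12}\gamma D$. Let $\mu(i,j)=\Delta^2V(i-j)$.

*Approximation of the curvature.* On a single cell we keep $\tilde\mu=\mu$. On a larger square, let $W$ be the Taylor polynomial of degree $D$ of $\xi\mapsto V(\delta+\xi)$ at $0$. Let $\tilde\mu$ be the curvature of $W(x-y-\delta)$ on that square. For $1\le j\le D-2$, regularity gives

$$|W^{(j+2)}(0)|\rho^j\le j!\,\Big(\frac{\gamma\rho}{|\delta|}\Big)^jW''(0)\le2^{-12j}\,W''(0),$$

and the higher derivatives vanish. Lemma 3 therefore applies. By rules (b) and (d), any function with curvature $\tilde\mu$ has size $O(\gamma D^3L\log^2L)$.

On $[\delta-\rho,\delta+\rho]$ we have $|V'''|\le(2\gamma/|\delta|)V''$. By Gronwall's inequality, $V''$ stays between $V''(\delta)/2$ and $2V''(\delta)$ there. For $|\xi|\le\rho$, Taylor's formula and regularity with $j=D-1$ then give

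$$|V''(\delta+\xi)-W''(\xi)|\le\Big(\frac{2\gamma\rho}{|\delta|}\Big)^{D-1}2V''(\delta)\le4\cdot2^{-11(D-1)}\,V''(\delta+\xi)\le\varepsilon V''(\delta+\xi).$$

The second differences that define $\mu$ and $\tilde\mu$ at a cell of the square are averages of these second derivatives. They use the same non-negative kernel, supported in $[-\rho,\rho]$. Hence $|\tilde\mu-\mu|\le\varepsilon\mu$ at every cell.

*Reconstruction of the prior.* For an array $\nu$ on the cells, put

$$U_\nu(x,y)=\sum_{i>j}\nu(i,j)\mathbb 1_{x\ge i}\mathbb 1_{y<j}+\sum_{i<j}\nu(i,j)\mathbb 1_{x<i}\mathbb 1_{y\ge j}+\frac12\sum_i\nu(i,i)\,|\mathbb 1_{x\ge i}-\mathbb 1_{y\ge i}|.$$

This function has curvature $\nu$ and vanishes for $x=y$. So $V(x-y)-U_\mu(x,y)$ has the form $h(x)-h(y)$. It is also symmetric in $x$ and $y$, because $V$ is even. It is therefore zero.

Each $\nu(i,j)$ has a non-negative coefficient in $U_\nu$. Thus $\widetilde U=U_{\tilde\mu}$ satisfies $|\widetilde U-U_\mu|\le\varepsilon U_\mu$. □

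### F. Proof of Proposition 6

Consider a graph with $N$ arcs that represents $V(x-y)$. Let $F(x,y)$ be the least capacity of a cut encoding $(x,y)$.

*Nested cuts.* Let $X$ and $X'$ be optimal cuts for $(x,y)$ and $(x',y')$, where $x\le x'$ and $y\le y'$. Then $X\cap X'$ encodes $(x,y)$, $X\cup X'$ encodes $(x',y')$, and

$$\operatorname{cap}(X\cap X')+\operatorname{cap}(X\cup X')\le\operatorname{cap}(X)+\operatorname{cap}(X').$$

Both new cuts are therefore optimal. It follows that each $(x,y)$ has a smallest optimal cut $X(x,y)$, and that $X(x,y)\subseteq X(x',y')$.

*Disjoint paths.* Let $\Gamma$ be the simple undirected graph obtained by deleting the source and the sink and forgetting directions. Its degrees sum to at most $2N$. For a cell $(i,j)$, put $X=X(i-1,j-1)$ and

$$B(i,j)=X(i,j)\setminus X .$$

The only level nodes in $B(i,j)$ are $\mathsf x_i$ and $\mathsf y_j$. By nesting, the sets $B(i,j)$ with a given value of $i-j$ are pairwise disjoint.

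We claim that if $\Delta^2V(i-j)>0$, then $\Gamma$ has a path $\pi(i,j)$ from $\mathsf x_i$ to $\mathsf y_j$ inside $B(i,j)$. Otherwise $B(i,j)$ splits into two sets $B_1\ni\mathsf x_i$ and $B_2\ni\mathsf y_j$ with no arc between them. Then

$$\operatorname{cap}(X\cup B_1)+\operatorname{cap}(X\cup B_2)=\operatorname{cap}(X)+\operatorname{cap}(X(i,j)).$$

The cuts on the left encode $(i,j-1)$ and $(i-1,j)$. This gives $\mu_F(i,j)\le0$, whereas $\mu_F(i,j)=\Delta^2V(i-j)$. The claim follows.

*Counting.* Consider the cells on the $K$ diagonals $i-j=d$ of the statement. Their number $C$ is at least $K(L-1)/2$. For each of them choose $\pi(i,j)$ simple, and put

$$w(i,j)=\sum_{z\in\pi(i,j),\ z\ne\mathsf y_j}\log_2\deg z .$$

The paths of one diagonal are disjoint and $\log_2\deg z\le\deg z$. Hence $\sum w(i,j)\le2NK$.

A simple random walk on $\Gamma$ started at $\mathsf x_i$ begins by following $\pi(i,j)$ with probability $2^{-w(i,j)}$. For fixed $i$ these events are disjoint, because $\mathsf y_j$ is then the first level node of $y$ that the walk visits. Summing over $i$ gives $\sum2^{-w(i,j)}\le L-1$. By Jensen's inequality,

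$$2NK\ \ge\ \sum w(i,j)\ \ge\ C\log_2\frac{C}{L-1}\ \ge\ \frac{K(L-1)}2\log_2\frac K2 .$$

Dividing by $2K$ gives the bound. □

### G. Proof of Proposition 7

Apply Proposition 1 to $2^{|x-y|}$. The resulting graph has $N'\le\sigma_L(V)+4L$ arcs. Replace it by the residual graph of a maximum flow, which has at most $2N'$ arcs. This subtracts the minimum cut value from the capacity of every cut. The nested optimal cuts of Appendix F then satisfy

$$\operatorname{cap}X(x,y)=2^{|x-y|}-1 .$$

Denote the residual capacities by $c_e$. Fix $d\in[0..L-2]$ and consider the increasing sequence

$$X(d,0)\subseteq X(d+1,0)\subseteq X(d+1,1)\subseteq X(d+2,1)\subseteq\dots\subseteq X(L-1,L-2-d).$$

At $L-1-d$ of its steps, the capacity rises from $2^d-1$ to $2^{d+1}-1$. The arcs that begin to leave the cut at such a step have total capacity at least $2^d$, and each has capacity less than $2^{d+1}$. An arc can begin to leave the cut only at the step where its tail enters. Different steps therefore involve different arcs, and

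$$2^{-d}\sum_{e:\ c_e<2^{d+1}}c_e\ \ge\ L-1-d .$$

Sum this over $d$. An arc $e$ contributes at most $c_e\sum_{d\ge0:\,2^{d+1}>c_e}2^{-d}<4$ to the left side. Hence

$$\frac{L(L-1)}2\le8N'\le8\sigma_L(V)+32L,$$

which is the stated bound. □

## References

1. R. K. Ahuja, D. S. Hochbaum, and J. B. Orlin, "A cut-based algorithm for the nonlinear dual of the minimum cost network flow problem," *Algorithmica*, Vol. 39, pp. 189–208, 2004.
2. T. Ajanthan, R. Hartley, and M. Salzmann, "Memory efficient max flow for multi-label submodular MRFs," arXiv:1702.05888, 2017.
3. T. Ajanthan, R. Hartley, M. Salzmann, and H. Li, "Iteratively reweighted graph cut for multi-label MRFs with non-convex priors," arXiv:1411.6340, 2014.
4. A. R. Benson, J. Kleinberg, and N. Veldt, "Augmented sparsifiers for generalized hypergraph cuts with applications to decomposable submodular function minimization," arXiv:2007.08075, 2020.
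5. C. Bouman and K. Sauer, "A generalized Gaussian image model for edge-preserving MAP estimation," *IEEE Transactions on Image Processing*, Vol. 2, No. 3, pp. 296–310, 1993.
6. J. Darbon, "Global optimization for first order Markov Random Fields with submodular priors," *Discrete Applied Mathematics*, Vol. 157, pp. 3412–3423, 2009.
7. J. Darbon and M. Sigelle, "Image restoration with discrete constrained total variation. Part II: Levelable functions, convex priors and non-convex cases," *Journal of Mathematical Imaging and Vision*, Vol. 26, pp. 277–291, 2006.
8. Y. Disser and M. Skutella, "The simplex algorithm is NP-mighty," arXiv:1311.5935, 2013.
9. L. Greengard and V. Rokhlin, "A fast algorithm for particle simulations," *Journal of Computational Physics*, Vol. 73, pp. 325–348, 1987.
10. D. S. Hochbaum, "An efficient algorithm for image segmentation, Markov Random Fields and related problems," *Journal of the ACM*, Vol. 48, No. 4, pp. 686–701, 2001.
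11. H. Ishikawa, "Exact optimization for Markov random fields with convex priors," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, Vol. 25, No. 10, pp. 1333–1336, 2003.
12. V. Kolmogorov, "Primal-dual algorithm for convex Markov Random Fields," Technical Report MSR-TR-2005-117, Microsoft Research, 2005.
13. V. Kolmogorov and R. Zabih, "What energy functions can be minimized via graph cuts?" *IEEE Transactions on Pattern Analysis and Machine Intelligence*, Vol. 26, No. 2, pp. 147–159, 2004.
14. J. B. Orlin, "Max flows in $O(nm)$ time, or better," in *Proceedings of STOC*, 2013, pp. 765–774.
15. N. Pippenger and L. G. Valiant, "Shifting graphs and their applications," *Journal of the ACM*, Vol. 23, No. 3, pp. 423–432, 1976.
16. D. Schlesinger and B. Flach, "Transforming an arbitrary minsum problem into a binary one," Technical Report TUD-FI06-01, Dresden University of Technology, 2006.
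17. C. Zach and C. Häne, "Compact relaxations for MAP inference in pairwise MRFs with piecewise linear priors," arXiv:1308.3101, 2013.
18. N. Zadeh, "A bad network problem for the simplex method and other minimum cost flow algorithms," *Mathematical Programming*, Vol. 5, pp. 255–266, 1973.
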